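\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\newcommand{\Cb}{\overline{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An Approximate Max-Flow Min-Cut Theorem for Relay Networks with Disturbing Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study full-duplex relay networks of arbitrary topology with one source, one destination, known gains, and $K$ disturbing nodes whose signals are unknown to the network. In the linear deterministic model with one disturbing node, we show that linear schemes achieve every rate below half of the cut-set bound. No larger fraction can be guaranteed, even with nonlinear codes. With $K$ disturbing nodes, the worst ratio of the cut-set bound to the capacity lies between $K+1$ and $K^2+K+1$, so it does not grow with the size of the network. For real single-antenna Gaussian networks with Gaussian disturbances, the same fractions of the cut-set bound, reduced by any $\epsilon>0$, are achievable up to an additive constant. This constant is not explicit. It depends on $\epsilon$, $K$ and the number of nodes, but not on the gains. For one disturbing node the fraction one half is again optimal.
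\end{abstract}

\section{Introduction}

Avestimehr, Diggavi and Tse \cite{adt} proved that the cut-set bound is the capacity of every linear deterministic relay network. They also proved that it is within a constant of the capacity of every Gaussian relay network with independent noises; see also \cite{nnc}. These theorems do not cover an outside transmitter that is heard by several nodes. Such a transmitter correlates the noises, and the cut-set bound then credits the nodes with a joint cancellation that they may be unable to carry out.

Tabatabaei Yazdi and Aref \cite{source} posed this problem in the deterministic model. They found the linear capacity of the two-relay diamond when one disturbing node reaches both relays with the same gain. In the Gaussian model, Zhou and Yu approximated the capacity of the three-node relay channel with correlated noises \cite{zy1}. They also showed that noisy network coding with Gaussian inputs and quantizers can have an unbounded gap to the cut-set bound on four nodes \cite{zy2}. For two relays with digital links to the destination, Sanderovich, Peleg and Shamai \cite{sps} found scaling laws using upper bounds beyond the cut-set bound, and Guo, Draper and Yu \cite{gdy} recently obtained capacity results by modulo quantization. All of these results concern particular small networks.

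In this paper we ask how much of the cut-set bound is achievable in an arbitrary network. With one disturbing node the answer is one half, exactly in the deterministic model and asymptotically, as the cut-set bound grows, in the Gaussian model. With $K$ disturbing nodes we guarantee a fraction that depends only on $K$, although we do not determine the best fraction for $K\geq2$. We know of no earlier guarantee for disturbed networks that is independent of their size and topology.

Our schemes cancel the disturbance inside the network, as in \cite{source} and in the neutralization schemes of \cite{gj,mdft}. The difficulty is that a separate cancellation at each hop costs rate at each hop. We instead assign to each message symbol a few helper nodes, which cancel everything that this symbol collects in the whole network. We then move the helpers without losing rate. This step is modeled on flow augmentation, which was used for undisturbed deterministic networks in \cite{af,giz}. To pass to Gaussian networks we show that rounding and modulo operations obey the rules of linear algebra, up to errors of bounded entropy.

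Section II describes the models, states the results and develops the linear schemes. Section III proves the lower bound on the capacity of deterministic networks, and Section IV extends it to Gaussian networks. Section V gives networks whose capacity is close to a fraction $1/(K+1)$ of the cut-set bound or less.

\section{Problem Setting}

We first define the two channel models, then state the main theorems, and then introduce the schemes used to prove them.

\subsection{Deterministic and Gaussian models}

A network has a finite node set $V$ containing a source $S$ and a destination $D$. Cycles are allowed. There are $K\geq1$ further nodes $M_1,\dots,M_K$ that send disturbing signals $z=(z_1,\dots,z_K)$. In each time slot node $v\in V$ sends $x_v$ and receives
\begin{equation}
y_v=\sum_{u\in V}G_{uv}x_u+J_vz+\nu_v.\label{eq:model}
\end{equation}
A transmission may be any function of the node's earlier receptions and, at $S$, of the message. All gains are known to all nodes.

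In the \emph{deterministic model} \cite{adt,source}, $x_u,y_v,z_k\in\mathbb{F}_2^q$ and $\nu_v=0$. With $Q$ the $q\times q$ shift matrix,
\[
G_{uv}=Q^{q-n_{uv}},\qquad J_vz=\sum_{k=1}^KQ^{q-m_{kv}}z_k,
\]
where the gains $n_{uv}$ and $m_{kv}$ lie in $\{0,\dots,q\}$. The $z_k$ are independent and uniform in every slot.

In the \emph{Gaussian model} the signals are real scalars, $G_{uv}\in\mathbb{R}$, $J_v\in\mathbb{R}^{1\times K}$, and every node has average power at most one. The $z_k$ and $\nu_v$ are independent standard Gaussians in every slot.

In both models $C$ denotes the Shannon capacity from $S$ to $D$. Logarithms are to base two.

\subsection{The cut-set bound with disturbing nodes}

A \emph{cut} is any set $\Omega\subseteq V\setminus\{D\}$. It need not contain $S$. Let $T=V\setminus\Omega$, let $G_\Omega$ be the transfer matrix from $\Omega$ to $T$, and let $J_T$ stack the $J_v$ with $v\in T$. Put
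\begin{equation}
f(\Omega)=\rank[\,G_\Omega\ \ J_T\,]-\rank J_T,\qquad \Cb=\min_{\Omega\ni S}f(\Omega).\label{eq:cut}
\end{equation}
In the Gaussian model, replace $\rank H$ by $\rho(H)=\frac12\log\det(I+HH^{\top})$. The cut-set bound \cite{cover} gives $C\leq\Cb$ in the deterministic model. In the Gaussian model it gives $C\leq\Cb+\frac{|V|}{2}\log|V|$, because every input covariance is at most $|V|I$.

Let $\gamma_1=2$, and let $\gamma_K=K^2+K+1$ for $K\geq2$.

\begin{thm}\label{thm:main}
(a) Every deterministic network with $K$ disturbing nodes satisfies
\[
C\geq\Cb/\gamma_K.
\]
Every rate below $\Cb/\gamma_K$ is achieved by a linear block code that makes no error for any disturbing sequence.

(b) For every $\epsilon>0$ there is a constant $\kappa(|V|,K,\epsilon)$ such that every Gaussian network with $K$ disturbing nodes satisfies
\[
C\geq(1/\gamma_K-\epsilon)\,\Cb-\kappa(|V|,K,\epsilon).
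\]
\end{thm}

\begin{thm}\label{thm:tight}
Let $0<\gamma<K+1$. There is a deterministic network with $K$ disturbing nodes and $\Cb>\gamma C$. There are also Gaussian networks with $K$ disturbing nodes, on a fixed node set, with $\Cb>\gamma C$ and $\Cb$ arbitrarily large.
\end{thm}

In particular, $\gamma_1=2$ cannot be lowered in either part of Theorem \ref{thm:main}.

\subsection{Linear schemes with helpers}\label{sub:schemes}

Until the end of Section III we work in the deterministic model, and $E=\mathbb{F}_2$ is the space of one message symbol. The linear algebra below uses only direct sums, kernels, images, complements and dimensions. Section IV will reuse it for this reason.

A set $B\subseteq V$ \emph{resolves} the disturbance if $\ker J_B=\ker J_V$. A \emph{label} is a resolving set that contains $D$.

In a \emph{scheme} of length $n$, node $v$ sends the block $x_v=F_vy_v+e_v$. Here $F_v$ is linear and strictly causal, and $e_v$ is a free input. The destination computes an ordered list of outputs $o_1,\dots,o_L\in E$, linear in $y_D$. Output $j$ has a label $B_j$, whose nodes are its helpers. We require the following.
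\begin{itemize}
\item If all free inputs vanish, then all outputs vanish for every disturbing sequence.
\item Every $v\in B_j\setminus\{D\}$ has a \emph{port} for output $j$. This is a linear map $p_{j,v}$ such that the free input $e_v=p_{j,v}a$, with $a\in E$, adds $a$ to $o_j$ and does not change $o_i$ for $i>j$.
\end{itemize}
A port may change earlier outputs. We regard $D$ as having a port for every output, since it can add to that output directly.

The \emph{profile} of a scheme is the vector $\pi$ with $\pi_B=|\{j:B_j=B\}|/n$. Its \emph{mass} is $\sum_B\pi_B$, and its \emph{load} on a cut is
\[
\delta_\pi(\Omega)=\sum_B\pi_B|B\cap\Omega|.
\]
Let $\cP$ be the closure of the set of profiles, and let $\one_B$ be the unit vector of the label $B$. By time sharing, $\cP$ is convex. We stay in $\cP$ if we discard outputs or replace a label by a smaller label.

If some $\pi\in\cP$ puts mass $r$ on labels containing $S$, then every rate below $r$ is achievable without error. Indeed, we keep only the outputs with such labels. The source feeds the message into its ports, and $D$ solves a triangular system with unit diagonal. Our aim is therefore to make $S$ a helper. The next theorem says when helpers can be added at no cost in rate.

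\begin{thm}\label{thm:reach}
Let $\pi\in\cP$ and $\pi_B>0$, and let $\mathcal{G}$ be a family of node sets. Suppose that every $T\supseteq B$ outside $\mathcal{G}$ satisfies $f(V\setminus T)>\delta_\pi(V\setminus T)$. Then there is $T\in\mathcal{G}$ containing $B$ such that $\pi+\eta(\one_T-\one_B)\in\cP$ for all small $\eta>0$.
\end{thm}

We first show how to add a single node.

\begin{lem}\label{lem:augment}
Let $\pi\in\cP$, $\pi_B>0$ and $\Omega=V\setminus B$. If $f(\Omega)>\delta_\pi(\Omega)$, then $\pi+\eta(\one_{B\cup\{u\}}-\one_B)\in\cP$ for some $u\in\Omega$ and all small $\eta>0$.
\end{lem}

\begin{proof}
Fix a real number $g$ with $0<g<f(\Omega)-\delta_\pi(\Omega)$. Take a scheme of large length $n$ whose profile $\pi'$ is close to $\pi$, and let $m=\lfloor gn\rfloor$. After dividing the disturbance space by $\ker J_V$, we may assume that $J_{B'}$ is injective for every label $B'$.

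\emph{Unused dimensions.} When the free inputs of $B$ vanish, the block received by $B$ is $y_B=\Phi z+\Psi e_\Omega$. By strict causality, $\Phi$ and $\Psi$ are block triangular in time, with diagonal blocks $J_B$ and $G_\Omega$. Hence $\Phi$ is injective and
\[
\rank[\,\Phi\ \ \Psi\,]-\rank\Phi\geq nf(\Omega).
\]
Let $\mathcal{W}$ be the sum of the range of $\Phi$ and the ranges of the maps $\Psi p_{j,v}$ with $v\in\Omega$. Modulo $\mathcal{W}$, the rank of $\Psi$ is at least $n(f(\Omega)-\delta_{\pi'}(\Omega))$, which exceeds $m+|V|$.

Go through the nodes of $\Omega$ in turn, and choose independent copies of $E$ in the part of this range that each node adds. Rounding loses less than one copy per node. We obtain nodes $u_1,\dots,u_m\in\Omega$, maps $p^\alpha$ from $E$ to the free input of $u_\alpha$, and $E$-valued linear maps $\lambda^\alpha$ of $y_B$, such that
\begin{equation}
\lambda^\alpha(\mathcal{W})=0,\qquad\lambda^\alpha\Psi p^\alpha=1,\qquad\lambda^\alpha\Psi p^{\alpha'}=0\quad(\alpha'\neq\alpha).\label{eq:dual}
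\end{equation}
Write $\lambda^\alpha(y_B)=\sum_{v\in B}\lambda^\alpha_v(y_v)$.

\emph{The new scheme.} There are $b=n\pi'_B$ indices $j$ with $B_j=B$. For each of them run the given scheme once, and call this run \emph{carrier} $j$. After all carriers, run the scheme $m$ more times. Call these runs \emph{copies}, and write $o_i^\alpha$ for output $i$ of copy $\alpha$.

For every carrier $j$ and copy $\alpha$ we do the following. Each $v\in B$ computes $\lambda_v^\alpha(y_v)$ from what it received in carrier $j$, and feeds the result into its port for $o_j^\alpha$. This adds $\lambda^\alpha(y_B)$ to $o_j^\alpha$. By (\ref{eq:dual}), the added term contains no disturbance.

The outputs $o_i^\alpha$ with $i<j$ may now contain a linear function of the disturbance in carrier $j$. We remove these terms in the order $i=j-1,\dots,1$. As with $\Phi$, the map from this disturbance to $y_{B_i}$ in carrier $j$ is injective. So, when the free inputs vanish, the unwanted term equals $\sum_{v\in B_i}\chi_v(y_v)$ for some linear maps $\chi_v$. Each $v\in B_i$ feeds $-\chi_v(y_v)$ into its port for $o_i^\alpha$. This clears $o_i^\alpha$ and changes no output of larger index. At the end, no output depends on the disturbance. All of these operations are causal, because the carriers precede the copies.

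\emph{The new ports.} Order the outputs as follows. For $j=1,\dots,L$, list the outputs of carrier $j$, if there is one, and then $o_j^1,\dots,o_j^m$. The ports of the copies remain valid.

A free input in carrier $j$ can change only the outputs of that carrier, the $o_i^\alpha$ with $i<j$, and the $o_j^\alpha$. To keep the ports of carrier $j$, we must therefore stop them from changing the $o_j^\alpha$. For a port at a node of $\Omega$, this follows from $\lambda^\alpha(\mathcal{W})=0$. For a port at a node $v\in B$, the change in $o_j^\alpha$ is a known linear function of the symbol that $v$ feeds. Node $v$ subtracts it through its port for $o_j^\alpha$, which otherwise changes only the $o_i^\alpha$ with $i<j$. Finally, by (\ref{eq:dual}), the input $p^\alpha$ in carrier $j$ is a port of $u_\alpha$ for $o_j^\alpha$.

Thus every output keeps its helpers, and $mb$ outputs with label $B$ gain one. Their mass is $mb/((m+b)n)$, which tends to $g\pi_B/(g+\pi_B)>0$ as $n\to\infty$ and $\pi'\to\pi$. At least a fraction $1/|V|$ of them gain the same node $u$, and we return the others to the label $B$. Passing to a subsequence with fixed $u$ and using convexity gives the result.
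\end{proof}

We can now prove Theorem \ref{thm:reach}.

\begin{proof}
If $B\notin\mathcal{G}$, apply Lemma \ref{lem:augment} with $\eta$ so small that the finitely many strict inequalities of the hypothesis still hold. If $B\cup\{u\}\notin\mathcal{G}$, apply the lemma to this label, and continue. The label grows at each step, so it reaches some $T\in\mathcal{G}$. Return all mass added to the intermediate labels to $B$.
\end{proof}

\section{Capacity of the Deterministic Network}

A scheme needs resolving labels from the start. To obtain them, we let the nodes ignore their least significant bits, and then we restore these bits gradually.

An \emph{attenuation} is a vector $\theta=(\theta_v)$ of nonnegative integers. In the attenuated network node $v$ uses only $Q^{\theta_v}y_v$. We write $J^\theta$, $f_\theta$ and $\cP_\theta$ for the objects of this network. Suppose $\theta'\leq\theta$. Then each node can compute its observation under $\theta$ from its observation under $\theta'$. So a point of $\cP_\theta$ lies in $\cP_{\theta'}$ whenever its labels also resolve under $\theta'$. Similarly, every rate achievable under $\theta$ is achievable in the original network. If $J^\theta_V=0$, then $r\one_{\{D\}}\in\cP_\theta$ for every $r\geq0$, since we may take all outputs to be zero.

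Both cases below use the following lemma.

\begin{lem}\label{lem:cuts}
Let $\Omega_1,\Omega_2$ be cuts with complements $T_1,T_2$.

(a) If $\theta'\leq\theta$, then $f_\theta\leq f_{\theta'}$. If $\theta$ vanishes outside $\Omega$, then $f_\theta(\Omega)=f(\Omega)$.

(b) $f_\theta(\Omega_1\cup\Omega_2)\leq f_\theta(\Omega_1)+f_\theta(\Omega_2)$.

(c) Suppose $\ker J^\theta_{T_1\cap T_2}=\ker J^\theta_{T_1\cup T_2}$, as happens when $T_1\cap T_2$ resolves. Then
\[
f_\theta(\Omega_1\cup\Omega_2)+f_\theta(\Omega_1\cap\Omega_2)\leq f_\theta(\Omega_1)+f_\theta(\Omega_2).
\]
\end{lem}

\begin{proof}
Among the inputs $x$ supported on $\Omega$, let $\mathcal{N}(\Omega)$ consist of those for which some $z$ makes all attenuated observations outside $\Omega$ vanish. Its codimension is $f_\theta(\Omega)$, which gives (a). We have $\mathcal{N}(\Omega_1)+\mathcal{N}(\Omega_2)\subseteq\mathcal{N}(\Omega_1\cup\Omega_2)$, which gives (b).

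For (c), let $x\in\mathcal{N}(\Omega_1)\cap\mathcal{N}(\Omega_2)$. The two corresponding disturbances have the same effect on $T_1\cap T_2$, and hence on $T_1\cup T_2$. So $x\in\mathcal{N}(\Omega_1\cap\Omega_2)$. The dimension formula for a sum and an intersection gives (c).
\end{proof}

We also need a formula for $\rank J_T^\theta$. Give the field $\mathbb{F}_2((\tau))$ the absolute value with $|\tau|=1/2$, and let $\mathcal{O}$ be the ring of elements of absolute value at most one. Associate with node $v$ the row $(\tau^{-m_{1v}},\dots,\tau^{-m_{Kv}})$. Attenuation multiplies this row by $\tau^{\theta_v}$. The map $J_v^\theta$ is multiplication of $z\in\mathcal{O}^K$ by the attenuated row, modulo $\mathcal{O}$.

Add $K$ extra indices, whose rows are the unit vectors and whose attenuation is zero. Let $T^+$ be $T$ together with these indices. For a set $I$ of $K$ indices, let $\omega(I)$ be $\log|\det|$ of their unattenuated rows. The Smith normal form gives
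\begin{equation}
\rank J_T^\theta=\max_{I\subseteq T^+,\ |I|=K}\Big(\omega(I)-\sum_{v\in I}\theta_v\Big).\label{eq:minors}
\end{equation}

Next we prove Theorem \ref{thm:main}(a). We may assume $\Cb>0$.

\subsection{$K=1$}

Let $r=\Cb/2$ and $\mu_v=\rank J_v$. List zero and the distinct values of $\mu_v$ as $0=\ell_0<\dots<\ell_h$. Put $H_i=\{v:\mu_v\geq\ell_i\}$ for $i\leq h$, and $H_{h+1}=\emptyset$.

\emph{Level} $i$ is the attenuation $\theta_v=\max(\mu_v-\ell_i,0)$, with cut function $f_i$ and profile set $\cP_i$. By (\ref{eq:minors}), a set that meets $H_i$ resolves at level $i$. By Lemma \ref{lem:cuts}(a), $f_{i-1}\leq f_i$, and $f_i(\Omega)=f(\Omega)$ when $\Omega\supseteq H_{i+1}$.

Let $c\geq0$ be the least index for which some cut $\Omega^*\supseteq H_{c+1}$ has $f(\Omega^*)\leq r$. The empty cut shows that $c\leq h$. We will restore bits only up to level $c$.

\begin{lem}\label{lem:cover}
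Let $1\leq i\leq c+1$, and let $a\geq b\geq0$ be integers, with $a=b$ if $i=c+1$. Suppose that a list of cuts covers every node of $H_i$ at least $a$ times and covers $S$ at least $b$ times. Then the sum of $f_{i-1}$ over the list is at least $r(a+b)$.
\end{lem}

\begin{proof}
We use induction on $i+a$. The case $a=0$ is trivial, so let $a>0$. Suppose first that every node of $H_{i-1}$ is covered at least $a$ times. Then $i\geq2$, since $D\in H_0$ lies in no cut. The claim follows from the case $i-1$ and from $f_{i-2}\leq f_{i-1}$.

Otherwise some $w\in H_{i-1}$ is covered fewer than $a$ times. Then the cuts that avoid $w$ cover $H_i$, and they cover $S$ if $a=b$. There is at least one such cut, because $H_i\neq\emptyset$ when $a>b$. Replacing two of them by their union and intersection preserves the number of times each node is covered. By Lemma \ref{lem:cuts}(c), it does not increase the sum. We may therefore assume that the union $\Omega$ of all cuts avoiding $w$ is in the list. Since $\Omega\supseteq H_i$, we have $f_{i-1}(\Omega)=f(\Omega)$.

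If $S\in\Omega$, then $f(\Omega)\geq2r$. Delete $\Omega$ and apply induction with $(a-1,\max(b-1,0))$. If $S\notin\Omega$, then $a>b$ and $i\leq c$, so $f(\Omega)>r$ by the choice of $c$. Delete $\Omega$ and apply induction with $(a-1,b)$.
\end{proof}

We claim that there are probability distributions $\sigma_i$ on $H_i$, for $1\leq i\leq c$, and $\sigma$ on $H_c$, such that every cut satisfies
\begin{equation}
r\sigma_i(\Omega)\leq f_{i-1}(\Omega),\qquad r\sigma(\Omega)+r|\Omega\cap\{S\}|\leq f_c(\Omega).\label{eq:lp}
\end{equation}
By Farkas' lemma, it is enough to check nonnegative integer combinations of these inequalities, that is, lists of cuts. For $\sigma_i$, the required condition is Lemma \ref{lem:cover} with $b=0$.

For $\sigma$, consider a list that covers the least covered node of $H_c$ exactly $a$ times and covers $S$ exactly $b$ times. We need $\sum f_c\geq r(a+b)$. If $b\leq a$, this follows from Lemma \ref{lem:cover} with $i=c$, or from $a=b=0$ when $c=0$. If $b>a$, append $b-a$ copies of $\Omega^*$. The longer list covers $H_{c+1}$ and $S$ at least $b$ times. Lemma \ref{lem:cover} with $i=c+1$ gives $\sum f_c+(b-a)r\geq2rb$. This proves the claim.

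\begin{lem}\label{lem:move}
Fix an attenuation $\theta$. Let $\pi\in\cP_\theta$, and let $\pi'$ be a nonnegative vector on labels with the same mass. If $\delta_\pi\leq f_\theta$ and $\delta_{\pi'}\leq f_\theta$ on all cuts, then $\pi'\in\cP_\theta$.
\end{lem}

\begin{proof}
Since $\cP_\theta$ is closed, it suffices to treat the two vectors multiplied by a common factor slightly less than one. Their loads are then strictly below $f_\theta$ wherever $f_\theta>0$. Take the largest $t\in[0,1]$ with $(1-t)\pi+t\pi'\in\cP_\theta$, and suppose $t<1$.

Let $\pi_B>0$ and $\pi'_{B'}>0$. Every cut that meets $B'$ has $f_\theta\geq\delta_{\pi'}>0$. So Theorem \ref{thm:reach} applies at $(1-t)\pi+t\pi'$, with $\mathcal{G}$ the family of supersets of $B'$. After shrinking the resulting label, we see that a small step in the direction $\one_{B'}-\one_B$ stays in $\cP_\theta$. Averaging these steps with weights proportional to $\pi_B\pi'_{B'}$ gives a step in the direction $\pi'-\pi$. This contradicts the choice of $t$.
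\end{proof}

Start with $\pi^0=r\one_{\{D\}}\in\cP_0$, whose load is zero. For $1\leq i\leq c$ let $\pi^i=r\sum_w\sigma_i(w)\one_{\{w,D\}}$. The labels of $\pi^i$ resolve at levels $i-1$ and $i$. By (\ref{eq:lp}), the loads of $\pi^{i-1}$ and $\pi^i$ are at most $f_{i-1}$. So if $\pi^{i-1}\in\cP_{i-1}$, Lemma \ref{lem:move} gives $\pi^i\in\cP_{i-1}$, and hence $\pi^i\in\cP_i$. A last application at level $c$ gives
\[
r\sum_w\sigma(w)\one_{\{w,S,D\}}\in\cP_c.
\]
Therefore every rate below $\Cb/2$ is achievable.

\subsection{$K\geq2$}

Fix $0<r<\Cb/(K^2+K+1)$. Call $I$ \emph{optimal} at $\theta$ if it attains the maximum in (\ref{eq:minors}) for $T=V$. Thus $T$ resolves exactly when $T^+$ contains an optimal set.

Let $\mathcal{L}$ be the $\mathcal{O}$-module generated by all attenuated rows, including the unit rows. By Cramer's rule, the optimal sets are those whose rows form a basis of $\mathcal{L}$. Reducing $\mathcal{L}$ modulo the maximal ideal of $\mathcal{O}$ shows that they are the bases of a matroid of rank $K$, as in the theory of valuated matroids \cite{dw}. Write $\rk$ for its rank function.

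Let $\cT(\theta)$ consist of the complements of the cuts with $f_\theta(\Omega)\leq Kr$. This family can only shrink when $\theta$ decreases. We say that $\theta$ is \emph{reached} if
\begin{itemize}
\item every member of $\cT(\theta)$ resolves under $\theta$, and
\item $\cP_\theta$ has a point of mass $r$ whose labels have at most $K$ nodes other than $D$.
\end{itemize}
Any $\theta$ with $J_V^\theta=0$ is reached. For a family $\cT$, a passage from $\theta$ to an attenuation $\theta'\leq\theta$ is a \emph{$\cT$-step} if, for each $T\in\cT$, the set $T^+$ contains a set that is optimal at both $\theta$ and $\theta'$.

\begin{lem}\label{lem:step}
If $\theta$ is reached and $\cT\supseteq\cT(\theta)$, then the end $\theta'$ of any $\cT$-step from $\theta$ is reached.
\end{lem}

\begin{proof}
The first condition holds because $\cT(\theta')\subseteq\cT$. Let $\mathcal{G}$ consist of the sets $T$ for which $T^+$ contains a set optimal at both $\theta$ and $\theta'$. Among the points of $\cP_\theta$ allowed by the second condition, choose $\pi$ with the largest mass on $\mathcal{G}$.

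Suppose $\pi_B>0$ for some $B\notin\mathcal{G}$. Every $T\supseteq B$ outside $\mathcal{G}$ lies outside $\cT(\theta)$, so $f_\theta(V\setminus T)>Kr\geq\delta_\pi(V\setminus T)$. Theorem \ref{thm:reach} moves some mass from $B$ into $\mathcal{G}$. Shrinking the new label to $D$ and the nodes of a common optimal set contradicts the choice of $\pi$. Hence all labels of $\pi$ resolve under $\theta'$, and $\pi\in\cP_{\theta'}$.
\end{proof}

Since attenuations are nonnegative integer vectors, there is a reached $\theta$ from which every $\cT(\theta)$-step is trivial. Fix it, and let $U_0=\{v:\theta_v>0\}$.

We claim that for every nonempty $U\subseteq U_0$, some $T\in\cT(\theta)$ has $\rk(U\cap T)<\rk U$. Suppose not. For each $T\in\cT(\theta)$, extend a basis of $U\cap T$ to an optimal set $I_T\subseteq T^+$. Then $|I_T\cap U|=\rk U$. Now lower $\theta$ by one on $U$. This replaces $\mathcal{L}$ by a module $\mathcal{L}'$ for which $\mathcal{L}'/\mathcal{L}$ is isomorphic to the span of the rows of $U$ in $\mathcal{L}/\tau\mathcal{L}$. So the maximum in (\ref{eq:minors}) for $T=V$ grows by exactly $\rk U$, and every $I_T$ remains optimal. This is a nontrivial step, which proves the claim.

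Start with $U_0$ and repeatedly replace $U$ by such an intersection $U\cap T$. The rank is at most $K$ and drops each time, so $U$ is empty after at most $K$ replacements. Hence $U_0$ lies in a union $\Omega^*$ of at most $K$ cuts, each with $f_\theta\leq Kr$. For every cut $\Omega\ni S$, Lemma \ref{lem:cuts} gives
\[
\Cb\leq f(\Omega\cup\Omega^*)=f_\theta(\Omega\cup\Omega^*)\leq f_\theta(\Omega)+K^2r.
\]
Therefore $f_\theta(\Omega)>(K+1)r$.

Consider the points of $\cP_\theta$ of mass $r$ whose labels have at most $K$ nodes other than $S$ and $D$. Their loads are at most $(K+1)r$. Choose one with the largest mass on labels containing $S$. If it had a label $B$ without $S$, then Theorem \ref{thm:reach} with $\mathcal{G}=\{T:S\in T\}$, followed by shrinking, would move mass from $B$ to $B\cup\{S\}$. So all its labels contain $S$, and every rate below $r$ is achievable. This completes the proof of Theorem \ref{thm:main}(a).

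\section{Capacity of the Gaussian Network}

In this section we construct a class of maps that contains the quantized Gaussian channel and obeys the rules of linear algebra. The preceding proof then applies to the actual real gains. The use of logarithmic size as a dimension along an ultrafilter is borrowed from model theory; see \cite{hrushovski}.

\subsection{Linear algebra up to bounded errors}

Fix a nonprincipal ultrafilter on the positive integers. All objects in this section are sequences indexed by $s$, and statements are required to hold for a set of $s$ in the ultrafilter. The notation $O(1)$ means bounded independently of $s$, and $a\asymp b$ means that $a/b$ and $b/a$ are $O(1)$. Let $\Gamma$ be the group of real sequences modulo $O(1)$. It is totally ordered and divisible.

A \emph{space} is a product $A$ of $O(1)$ finite cyclic groups, and $\dim A=\log|A|\in\Gamma$. A map $\varphi:A\to B$ is \emph{quasi-linear} if
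\[
\varphi(a+a')-\varphi(a)-\varphi(a')
\]
takes only $O(1)$ different values. We identify two quasi-linear maps when their difference takes $O(1)$ values. Sums and compositions respect this identification, composition is bilinear, and maps between direct sums are given by block matrices. Put $\rank\varphi=\log|\varphi(A)|\in\Gamma$.

We use two published facts.

(F1) Suppose a finite nonempty set $P\subset\mathbb{Z}$ has $|P+P|=O(|P|)$. Then $2P-2P$ contains a progression $\{\sum_{i=1}^kx_ig_i:x_i\in\mathbb{Z},\ |x_i|\leq L_i\}$ with $k=O(1)$, with all sums distinct, and with size $\asymp|P|$. Moreover, $O(1)$ translates of its difference set cover $P$. This is the Ruzsa--Chang form of Freiman's theorem, together with the Pl\"unnecke inequality and Ruzsa's covering lemma \cite[Chs.~2, 5, 6]{tv}.

(F2) Every lattice in a Euclidean space of dimension $O(1)$ has a basis with $\sum|c_i|\,\|b_i\|=O(\|\sum c_ib_i\|)$ for all real $c_i$. Any reduced basis in the sense of \cite{lll} has this property.

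\begin{lem}\label{lem:normal}
(a) Spaces of equal dimension are isomorphic.

(b) For every quasi-linear $\varphi:A\to B$ there are isomorphisms $A\cong R\oplus A'$ and $B\cong R\oplus B'$ under which $\varphi(a,a')=(a,0)$. Here $\dim R=\rank\varphi$.
\end{lem}

\begin{proof}
\emph{Step 1.} Suppose $|A|\asymp|B|$ and $\varphi$ has fibers of size $O(1)$. We show that $\varphi$ is an isomorphism. Take a maximal family of disjoint translates $t+\varphi(A)$. There are $O(1)$ of them, and every $b\in B$ can be written as $t+\varphi(a)-\varphi(a')$. Put $\psi(b)=a-a'$. Then $\varphi\psi(b)-b$ takes $O(1)$ values. Hence $\varphi$ sends all elements $\psi(b+b')-\psi(b)-\psi(b')$ and $\psi\varphi(a)-a$ into a set of size $O(1)$. The fibers are bounded, so there are only $O(1)$ such elements. Thus $\psi$ is a quasi-linear inverse.

The mixed-radix bijection $\prod_i\mathbb{Z}_{N_i}\to\mathbb{Z}_{\prod_iN_i}$ is quasi-linear. So is the map $\mathbb{Z}_N\to\mathbb{Z}_{N'}$ that reduces least nonnegative representatives, and it has bounded fibers when $N\asymp N'$. This proves (a). From now on we may assume that $A$ and $B$ are cyclic.

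\emph{Step 2.} Let $P\subseteq A=\mathbb{Z}_N$ be nonempty with $|P+P|=O(|P|)$. We construct a space $R$ and quasi-linear maps $\beta:R\to A$ and $\psi:A\to R$ such that
\begin{equation}
|R|\asymp|P|,\quad\beta(R)\subseteq2P-2P,\quad\psi\beta=1,\quad|(\beta\psi-1)(P)|=O(1).\label{eq:retract}
\end{equation}
Lift $P$ to $\{0,\dots,N-1\}$. This at most doubles $|P+P|$, so (F1) applies, and we may assume that all $L_i$ are positive integers. Let $R=\prod_i\mathbb{Z}_{2L_i+1}$, represented by the box $|x_i|\leq L_i$. Let $\beta(x)=\sum x_ig_i\bmod N$. This map is quasi-linear. Its fibers are bounded, because the integer sums are distinct and lie in $(-2N,2N)$.

Let $\Lambda=\{x\in\mathbb{Z}^k:\sum x_ig_i\equiv0\bmod N\}$. The subgroup of $A$ generated by the $g_i$ is isomorphic to $\mathbb{Z}^k/\Lambda$, so it embeds in the torus $\mathbb{R}^k/\Lambda$. The torus is divisible, so this embedding extends to a homomorphism on $A$. Choose a basis $b_i$ of $\Lambda$ by (F2), for the norm $\|x\|^2=\sum(x_i/L_i)^2$. To define $\psi$, apply the homomorphism, take the representative in $\sum_i[-\frac12,\frac12)b_i$, round it to $\mathbb{Z}^k$, and reduce it into $R$. Only $O(1)$ carries and rounding errors can occur, so $\psi$ is quasi-linear.

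Let $x=\sum c_ib_i$ be a point of the box. Then $\psi\beta(x)$ is the reduction of $x-\lambda$, where $\lambda=\sum c_i'b_i$ and $c_i'$ is a nearest integer to $c_i$. Since $|c_i'|\leq2|c_i|$, (F2) gives $\|\lambda\|=O(1)$. The integer points of a ball of radius $O(1)$ are covered by $O(1)$ integer translates of the box. Each translate contains $O(1)$ points of $\Lambda$, because $\beta$ has bounded fibers. So $\lambda$ takes $O(1)$ values, and $\psi\beta=1$. The last property in (\ref{eq:retract}) follows because $O(1)$ translates of $\beta(R)-\beta(R)$ cover $P$.

\emph{Step 3.} The map $\beta$ identifies $R$ with a direct summand of $A$. Indeed, $e=1-\beta\psi$ satisfies $e^2=e$. The image of any quasi-linear map meets the hypothesis of Step 2. Applying that step to $e(A)$ gives $R',\beta',\psi'$ with $e\beta'=\beta'$ and $\beta'\psi'e=e$. Then $(\beta,\beta'):R\oplus R'\to A$ has the inverse $(\psi,\psi'e)$.

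\emph{Step 4.} Let $P$ be a largest fiber of $\varphi$. The map $\varphi$ takes $O(1)$ values on $P+P$ and on $2P-2P$. In particular $|P+P|=O(|P|)$. Steps 2 and 3 give $A\cong R\oplus A'$, where $|A'|\asymp|P|$ and $\varphi=0$ on $A'$. A fiber of $\varphi|_R$ of size $d$ yields $\asymp d|P|$ points of $A$ on which $\varphi$ takes $O(1)$ values. So $d=O(1)$, and $|R|\asymp|\varphi(A)|$. Steps 2 and 3 applied to $\varphi(A)$ show that $\varphi$ factors through a summand of $B$ of size $\asymp|R|$. By Step 1, $\varphi$ maps $R$ isomorphically onto this summand.
\end{proof}

By Lemma \ref{lem:normal}(b), spaces and quasi-linear maps form an abelian category in which every exact sequence splits and dimension is additive. In concrete terms, kernels, images, sums, intersections and quotients obey the usual dimension formulas. Injections have left inverses, and surjections have right inverses. By part (a), every space of dimension at least $m\dim E$ has $E^m$ as a summand, for any space $E$ and fixed $m$. These are the facts of linear algebra used in Section \ref{sub:schemes} and Lemma \ref{lem:cuts}. Arguments with elements are read as is usual in an abelian category.

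\subsection{Proof of Theorem \ref{thm:main}(b)}

Suppose the statement fails for some $|V|$, $K$ and $\epsilon$. Then $\epsilon<1/\gamma_K$, and there is a sequence of networks with
\begin{equation}
C_s<(1/\gamma_K-\epsilon)\Cb_s-s.\label{eq:false}
\end{equation}
In particular $\Cb_s\to\infty$.

\emph{The quantized network.} Let $N=N_s$ be an integer larger than the magnitudes of all gains. Give every input, output and disturbing signal the alphabet $\mathbb{Z}_N$. For $a\in\mathbb{Z}_N$, let $\bar a\in[0,1)$ be its least nonnegative representative divided by $N$. Replace each real gain $g$ by the quasi-linear map $a\mapsto\lfloor g\bar a\rfloor\bmod N$, and omit the noises $\nu_v$.

Consider the block map obtained from a matrix $H$ of gains with $d$ columns. Up to a bounded factor, the number of its values is the number of unit cubes that meet $H[0,1]^d$. This number is $\asymp\prod_i\max(1,s_i(H))$, where the $s_i(H)$ are the singular values. The rank of the block map is therefore $\rho(H)$ in $\Gamma$. So the quantized network has the Gaussian cut function (\ref{eq:cut}).

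Let $E$ be the cyclic group of order $\lceil2^{\Cb_s}\rceil$. When we compare a cut value with a load or a rate, we divide it by $\dim E$ and take the limit along the ultrafilter. Cut values then lie in $[0,\infty]$, and $\Cb$ becomes one. The inequalities of Lemma \ref{lem:cuts} survive this limit. Cuts of infinite value impose no condition in (\ref{eq:lp}).

\emph{Attenuation.} We now allow any $\theta_v\geq0$ in $\Gamma$, and attenuation multiplies all gains into $v$ by $2^{-\theta_v}$. Appending a smaller multiple of a row does not change $\rho$ in $\Gamma$. Hence a more attenuated observation is a quasi-linear function of a less attenuated one, as Section III requires.

Real sequences modulo the ultrafilter form a field. On this field, $\log|\cdot|\in\Gamma$ is a non-Archimedean valuation, whose ring $\mathcal{O}$ consists of the bounded sequences. Take $J_v$ as the row of node $v$. Then (\ref{eq:minors}) follows from the Cauchy--Binet formula, and the optimal sets form a matroid as before.

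The proof for $K=1$ now applies unchanged. The proof for $K\geq2$ used the integrality of $\theta$ twice, and we replace these uses as follows.

First, we lowered $\theta$ by one on $U$. Lower it instead by a positive $\eta\in\Gamma$ such that $\eta\leq\theta_v$ on $U$ and $K\eta$ is smaller than the deficit of every nonoptimal set in (\ref{eq:minors}). The maximum then grows by exactly $\eta\rk U$, so the sets $I_T$ remain optimal.

Second, we needed a reached $\theta$ from which every $\cT(\theta)$-step is trivial. Start from any reached $\theta$ and fix $\cT=\cT(\theta)$. Each $\cT$-step is witnessed by a tuple $(I_T)_{T\in\cT}$ of sets optimal at both of its ends, and there are finitely many tuples. If two steps in a sequence have the same witness, then the whole stretch from the start of the first to the end of the second is a single step. So every possible endpoint is the end of a sequence of bounded length. For a fixed list of witnesses, such sequences are described by finitely many weak linear inequalities with integer coefficients and constants in $\Gamma$. Fourier--Motzkin elimination shows that $\sum_v\theta_v$ attains a minimum over all endpoints. A minimizer is reached by Lemma \ref{lem:step}, and it admits no nontrivial $\cT$-step. If its own family is smaller than $\cT$, repeat with that family. This can happen only finitely often.

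We conclude that there is a quasi-linear scheme with fixed $n$ and $L$, where $L/n>1/\gamma_K-\epsilon$, in which $S$ has a port for every output. After $D$ inverts the triangular map, its output is the source input $W\in E^L$, up to $O(1)$ possible errors.

\emph{Operation on the real channel.} Fix representatives of the finitely many maps in this scheme. A node with symbol $a$ transmits $\bar a$, which meets the power constraint. It takes $\lfloor y_v\rfloor\bmod N$ as its received symbol. Put $\zeta_k=\lfloor N(z_k-\lfloor z_k\rfloor)\rfloor$. The received symbol equals that of the quantized network with disturbance $\zeta$, plus an error $d_v$. This error is determined by the integer parts of $z_1,\dots,z_K,\nu_v$ and by a rounding term with $O(1)$ values. So the vector $d$ of all errors in a block has entropy $O(1)$.

Regard $d$ as a further input. By quasi-linearity, the output $\widehat W$ is the sum of $W$, a function of $d$, and a term with $O(1)$ values. Hence $H(\widehat W-W)=O(1)$. For uniform $W$,
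\[
I(W;\widehat W)\geq L\Cb_s-O(1).
\]
Successive blocks form a memoryless channel, so an outer code gives $C_s\geq(L/n)\Cb_s-O(1)$. This contradicts (\ref{eq:false}) and proves Theorem \ref{thm:main}(b).

\section{Networks with a Large Gap}

We now prove Theorem \ref{thm:tight}. Fix $k>K$. The relays are the pairs $(i,j)$ with $0\leq i\leq K+1$ and $1\leq j\leq k$. They form $k$ parallel lines, with the following deterministic gains.
\[
\begin{array}{c|cccc}
\text{link}&S\to(0,j)&(i-1,j)\to(i,j)&(K+1,j)\to D&M_i\to(i,j),\ 1\leq i\leq K\\\hline
\text{gain}&k&1&j&j
\end{array}
\]
There are no other links. In the Gaussian version, a link of gain $a$ has amplitude $2^{as}$, where $s\geq1$. We treat the two models together. In the deterministic model, read $s$ as one and every $O(\cdot)$ term as zero.

\emph{The cut-set bound.} Different hops have different transmitters, receivers and disturbing nodes, so $f(\Omega)$ is a sum over the hops. If $S\in\Omega$, every line has a link leaving $\Omega$. An undisturbed hop with $a$ such links contributes at least $as$. Now take a disturbed hop with $a\geq1$ such links. The receiver with the largest index $j$ among them sees the disturbance well enough to cancel it at the other $a-1$ receivers. The cancellation is exact in the deterministic model and leaves bounded power in the Gaussian model. This hop contributes at least $(a-1)s-O(1)$. Therefore
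\begin{equation}
\Cb\geq(k-K)s-O(1).\label{eq:excut}
\end{equation}

\emph{The capacity.} Take any code of length $n$ with message $W$. Let $x^i_j$ be the block sent by $(i,j)$, and let $U_j$ be the block received by $(K+1,j)$. Write $U=(U_1,\dots,U_k)$ and $z_{>i}=(z_{i+1},\dots,z_K)$. For $0\leq i\leq K$ put
\[
a_i=\sum_{j=1}^kI(x^i_j;U_j\mid z_{>i}).
\]
Given $z_{>i}$, the lines after layer $i$ are independent channels. So $a_i\geq I(x^i;U\mid z_{>i})\geq I(W;U)$. Also $a_K\leq nks+O(n)$. We claim that
\begin{equation}
a_i\geq a_{i-1}+I(W;U)-O(n),\qquad1\leq i\leq K.\label{eq:rec}
\end{equation}

Condition throughout on $z_{>i}$, and write $x=x^{i-1}$. Let $y_j$ be the block received by $(i,j)$, and let $\xi_j$ be the sum of the disturbance and the noise in it. Data processing and the chain rule give
\[
a_i\geq I(x,\xi;U)\geq I(x;U)+\sum_jI(\xi_j;U_j\mid\xi_{<j},x).
\]
The first term is at least $I(W;U)$. The block $U_j$ depends on $(x,\xi,z_i)$ only through $y_j$. Given $z_i$, the variables $\xi_{<j}$ are independent of $(x_j,U_j)$. Hence
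\begin{align*}
I(\xi_j;U_j\mid\xi_{<j},x)&=I(y_j;U_j\mid\xi_{<j})-I(x;U_j\mid\xi_{<j})\\
&\geq I(x_j;U_j\mid z_i)-I(x;y_j\mid\xi_{<j}).
\end{align*}
In the deterministic model the last term vanishes, because the signal bit in $y_j$ is masked by bit $j$ of $z_i$, which is independent of $(x,\xi_{<j})$. In the Gaussian model, the variance of $\xi_j$ given $\xi_{<j}$ is at least
\[
2^{2js}\Big/\sum_{l=0}^{j-1}2^{2ls}\geq2^{2s}/2
\]
per slot, while the received signal power is at most $2^{2s}$. So the last term is at most $\frac n2\log3$. Summing over $j$ proves (\ref{eq:rec}).

It follows that $(K+1)I(W;U)\leq nks+O(n)$. The destination learns about $W$ only through $U$, so Fano's inequality gives
\[
C\leq\frac{ks}{K+1}+O(1).
\]
Choose $k$ with $(K+1)(1-K/k)>\gamma$, and in the Gaussian model let $s\to\infty$. Together with (\ref{eq:excut}), this proves Theorem \ref{thm:tight}.

\begin{rem}
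Consider a deterministic network with one disturbing node. Theorem \ref{thm:main}(a) shows that nonlinear codes can gain at most a factor of two over linear block codes. It also shows that a disturbing node that knows the code and the message can reduce the capacity by at most a factor of two, compared with one that sends random bits.
\end{rem}

\begin{rem}
For $K\geq2$ the worst ratio is located only between $K+1$ and $K^2+K+1$. We conjecture that it equals $K+1$. Our proofs also give no explicit bound on the block length or on the constant $\kappa$.
\end{rem}

\end{document}
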